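# Causal Learnability of Random Domains at Every Sensor Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with slow sensors sees the world only after the effects of an action have spread through many unobserved steps. In the worst case those steps can hide a computation and defeat learning. We prove that for random causal laws they do not, provided that the agent can set the initial state.

In our domains each of $n$ fluents obeys a random table of laws over about $C\ln n$ random parents, for a large constant $C$. Positive and negative laws have different densities, and inertia applies with positive probability. For almost every such domain we show two things. *(i)* For every delay $t$, the agent can learn a domain that predicts the state at time $t$ with inverse-polynomial error on uniformly random initial states. Training takes polynomial time, *independent of $t$*. *(ii)* The one-step dynamics can be recovered *exactly*, in polynomial time, through *any* unknown sensor that waits a logarithmic number of steps and whose readings depend non-negligibly on the initial state. A single noisy bit of the arbitrarily distant future suffices, if it meets this last condition.

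## 1 Introduction

Causal knowledge describes how the world changes from one moment to the next, but it must be acquired from observations that are rarely one moment apart. Michael [2011] built a learning theory around this difficulty. An agent sees an initial state, acts, and sees the state $t$ steps later. It must then predict outcomes in situations that it has not met.

For $t=1$ this is close to learning DNF formulas. For larger $t$ the unobserved states can simulate circuits, which makes learning hard under standard assumptions [Michael, 2007]. The positive results in [Michael, 2011] therefore require the $t$-step behavior to be simple, with each change described by a restricted DNF formula in the initial state. They do not cover ramifications that spread through the whole state.

We ask whether slow sensing obstructs the learning of typical domains, or only of domains designed for that purpose. We adopt two premises:

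(P1) The domain is random, but the sensor is not. The sensor may be chosen by an adversary who knows the domain, and nothing bounds its delay.

(P2) The agent may set the initial state, but cannot intervene afterwards. Its training time may not depend on the delay.

Our random domains have logarithmic in-degree, some inertia, and unequal densities of positive and negative laws. Almost all of them are learnable at every delay, to inverse-polynomial error under uniform initial states (Theorem 3). Moreover, the agent need not see the resulting state, or know what it is measuring. Any sensor that waits $\Theta(\log n)$ steps, and whose readings have inverse-polynomial variance due to the initial state, reveals the exact dynamics in polynomial time (Theorem 2).

Both results rest on one structural fact. If flipping a fluent of the initial state leaves the *next* state unchanged, no later measurement can notice the flip. We prove a strong converse (Theorem 1): on average, a flip that survives the first step affects every such sensor as much as redrawing the whole initial state. So the sensor reveals which flips are erased by the first step, and this determines the laws. The proof analyzes only $O(\log n)$ steps and treats all later ones as part of the sensor. This is why the delay can be arbitrary.

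## 2 A Framework for Random Causal Change

We use the causal semantics of [Michael, 2011]. The ***fluents*** are $[n]=\{1,\dots,n\}$, and a ***state*** is a vector $x\in\{0,1\}^n$. A ***domain*** is a set of laws "$S$ `causes` $L$", where $S$ is a set of literals and $L$ is a literal. In each step, every law whose body $S$ holds brings about $L$, and unaffected fluents keep their values. Our domains never trigger contradictory effects, so each defines a ***transition map*** $F$ on states.

**Definition 1 (Random Domains)** *Fix $\alpha,\beta>0$ with $\alpha\ne\beta$ and $\alpha+\beta<1$, fix $C>0$, and let $k=C\ln n$. The set $P_i$ of* ***parents*** *of fluent $i$ contains $i$, and contains each other fluent independently with probability $k/n$. Independently for each $i$ and each assignment $\sigma$ to $P_i$, the domain includes "$\sigma$* `causes` *$i$" with probability $\alpha$, "$\sigma$* `causes` *$\overline{i}$" with probability $\beta$, and neither law otherwise.*

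Thus $F(x)_i=f_i(x_{P_i})$ for a ***table*** $f_i$ with independent entries. An entry in which fluent $i$ has value $b$ equals $b'$ with probability $W(b,b')$, where $W$ is the two-state Markov kernel with $W(0,1)=\alpha$ and $W(1,0)=\beta$. We also let $W$ act on states, independently in each coordinate. With high probability the domain has polynomially many laws.

Throughout, we set

$$\lambda=1-\alpha-\beta,\qquad \kappa=\min\{\alpha,\beta,1/100\}^3,\qquad s=\left\lfloor \frac{\ln n}{100\ln(1/\lambda)}\right\rfloor .$$

We take $C$ large in terms of $\alpha,\beta$, and then $n$ large. Constants in bounds of the form $e^{-\Omega(k)}$ do not depend on $C$, so these bounds beat any prescribed power of $1/n$. "Almost every" means with probability $1-o(1)$ under Definition 1.

The ***bias*** of a random bit is its probability of being 1. Let $\pi=\alpha/(\alpha+\beta)$ and $\pi_r=\pi+\lambda^r(1/2-\pi)$. Applying $W$ to a uniform state $r$ times gives the product law $\mu_r$ with bias $\pi_r$. Since $\pi\neq1/2$, the $\pi_r$ move away from $1/2$. By strong concavity of the binary entropy,

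$$\mathrm{Ent}(\pi_r)-\mathrm{Ent}(\pi_{r+1})=\Omega(\lambda^{2r})=\Omega(n^{-0.02})\qquad\text{for } r<s. \tag{1}$$

This steady loss of entropy drives our analysis.

The parent sets form the ***wiring***. Write $\mathrm{par}(X)=\bigcup_{i\in X}P_i$, and write $\mathrm{ch}(X)=\{i:P_i\cap X\neq\emptyset\}$ for the ***children*** of $X$. The ***incidence graph*** is the bipartite graph that joins fluent $q$ to table $i$ when $q\in P_i$. Fix $\gamma\in(0,1/4)$, depending only on $\kappa$, such that $\sum_{m\le\gamma n}\binom nm\kappa^{-m}\le e^{\kappa n/16}$.

**Lemma 1 (Wiring)** *Almost every wiring has the following properties, for both $\mathrm{nb}=\mathrm{par}$ and $\mathrm{nb}=\mathrm{ch}$.*

(W1) *Every fluent $i$ has $0.99k\le|\mathrm{nb}(\{i\})|\le1.01k$.*

(W2) *Every $X$ has $|\mathrm{nb}(X)|\ge\min\{k|X|,n\}/4$. If $|X|\le n/k^2$, then $|\mathrm{nb}(X)|\ge0.95k|X|$.*

(W3) *If $X,Y$ are disjoint and have size at least $\gamma n$, then $\mathrm{ch}(X)$ meets $Y$.*

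(W4) *No subgraph of the incidence graph on at most 20 nodes has more edges than nodes.*

**Proof:** The size of $\mathrm{nb}(X)\setminus X$ is binomial. Its mean is at least $0.99k|X|$ for $|X|\le n/k^2$, and at least $0.6k|X|$ for $|X|\le n/k$. Chernoff bounds, with failure probability $e^{-\Omega(k|X|)}$, give (W1), the second part of (W2), and $|\mathrm{nb}(X)|\ge k|X|/3$ for $|X|\le n/k$. For larger $X$, pass to a subset. Property (W3) fails with probability at most $4^n(1-k/n)^{\gamma^2n^2}$. A violation of (W4), after identifying each fluent with its table, gives $m\le20$ fluents with more than $m$ random links among them. This has probability $O(k^{21}/n)$. □

Splitting at $|X|=n/k$, property (W2) and the choice of $\gamma$ give, for every $m\ge1$,

$$\sum_{m\le|X|\le\gamma n}\kappa^{-|X|}(1-\kappa)^{|\mathrm{nb}(X)|/2}\le 2n^{-m}+e^{-\kappa n/16}. \tag{2}$$

## 3 Slow, Partial, and Noisy Sensing of States

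The agent senses actively: it sets an initial state $x$ and receives a reading. The ***exact sensor with delay*** $t\ge1$ returns $F^t(x)$. This is the slow sensor of [Michael, 2011] with unrestricted fixing. We also allow much poorer sensors.

A ***late sensor*** assigns to each state $y$ a distribution $H(y)$ on a countable set of readings. On input $x$ it returns a fresh draw from $H(F^s(x))$. The function $H$ is arbitrary and unknown, and it may depend on the domain. In particular, it may run the domain for any further number of steps, fixed or random. Exact sensors with $t\ge s$ are late.

For either kind of sensor, let $g(x)\in\ell^2$ be the probability vector of the reading. Let $x^p$ be $x$ with fluent $p$ flipped. The ***contrast*** of the sensor and its ***response*** to $p$ are

$$V=\mathbb E\|g(x)-\mathbb Eg\|^2\quad(x\text{ uniform}),\qquad u_p(x)=\tfrac12\|g(x)-g(x^p)\|^2\in[0,1].$$

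Two independent readings from $x$ and $x'$ agree with probability $\langle g(x),g(x')\rangle$. Hence $V$ and $u_p(x)$ have unbiased estimators in $[-1,1]$ that use at most four readings and only test them for equality. A sensor has zero contrast exactly when its readings are independent of the initial state.

**Example 1 (One Noisy Bit)** *A sensor waits $2^n$ steps and reports one fluent, lying with probability $1/3$. It is late. If the fluent is then true for a fraction $\theta$ of the initial states, the contrast is $2\theta(1-\theta)/9$.*

## 4 Learning with Guarantees at Every Speed

The learner knows $n,\alpha,\beta,C$ and an accuracy parameter $\varepsilon$. It does not know the wiring, the tables, or the delay. We consider two goals.

**Definition 2 (Identification and Generation)** *A learner* ***identifies*** *the target if it returns a domain with transition map $F$. It* ***generates with error*** *$\varepsilon$* ***at delay*** *$t$ if it returns a domain whose transition map $\hat F$ satisfies $\hat F^t(x)=F^t(x)$ for at least a $1-\varepsilon$ fraction of the states $x$.*

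The second goal is the generation task of [Michael, 2011] for uniformly distributed initial states. The first gives correct predictions for all states and all delays. Our time bounds concern training. Running the returned domain for $t$ steps is a separate task, which requires knowing $t$.

## 5 What Slow Sensors Preserve

### One Step Behaves as if the Laws were Fresh

We compare two runs of a domain. A ***paired start at time*** $r<s$ is a random pair of states $(x,x')$, independent across coordinates, with the following properties.

- Each coordinate $j$ is ***fixed***, meaning that $x_j$ and $x'_j$ are constants, or ***free***, meaning that $x_j=x'_j$ is a random bit.
- Each free bias is $\pi_r$, or $W^m(b,1)$ for some bit $b$ and $1\le m\le s$.
- All but at most $n^{0.1}$ coordinates are free with bias $\pi_r$.
- Each fluent is either ***frozen***, meaning that all its parents are fixed, or has at most $k/10$ fixed parents.

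Let $F$ have random tables, and let $F'$ be either $F$ itself or the result of redrawing one prescribed table of $F$. The ***annealed successor*** $(y,y')$ of a paired start is distributed as $(F(x),F'(x'))$ when the tables of all non-frozen fluents are drawn afresh, in this same joint manner. The next lemma says that averaging over the tables is unnecessary.

**Lemma 2 (Annealing)** *Fix a wiring as in Lemma 1. With probability at least $1-e^{-n^{0.1}}$ over the tables, every paired start and every real function $\Psi$ satisfy*

$$\big|\mathbb E\Psi(F(x),F'(x'))-\mathbb E\Psi(y,y')\big|\le n^{-4}\,\mathbb E|\Psi(y,y')|+e^{-n^{0.1}}\max|\Psi| .$$

**Proof:** Let $\phi_j(x)$ be the output of a non-frozen fluent $j$ in the two runs. It is a pair of bits if $j$ is the redrawn fluent or has a parent on which $x,x'$ differ. Otherwise it is one common bit. Over the random tables, $\phi_j(x)$ has a law $K_j(x_j,\cdot)$ with all probabilities in $[\kappa,1-\kappa]$.

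Let $\nu$ be the law of $x$. For a vector $\omega$ of outputs, put

$$K(x,\omega)=\prod_jK_j(x_j,\omega_j),\qquad Q(\omega)=\sum_x\nu(x)K(x,\omega),\qquad \nu^\omega(x)=\frac{\nu(x)K(x,\omega)}{Q(\omega)} .$$

Here $Q$ is the annealed law. The posterior $\nu^\omega$ is a product law whose free biases lie in $[\kappa,1-\kappa]$. Let $z_j(x)=\mathbf 1[\phi_j(x)=\omega_j]/K_j(x_j,\omega_j)-1$. Over the tables, $z_j(x)$ has mean zero, and it is independent for distinct $j$ or distinct $x_{P_j}$. The actual probability of $\omega$ is

$$Q(\omega)\sum_T\mathbb E_{x\sim\nu^\omega}\prod_{j\in T}z_j(x),$$

where $T$ ranges over sets of non-frozen fluents. The empty set contributes $Q(\omega)$. Let $L=\lfloor n^{0.2}\rfloor$. We show that the sets with $1\le|T|\le L$ change each probability by a factor within $1\pm n^{-4}$, and that larger sets contribute total absolute mass at most $e^{-n^{0.1}}$.

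*Small sets.* Average $z_j$ over at least $0.6k$ of its free parents, under their posterior biases, holding its other parents constant. The result is a weighted average of independent centered variables, with weights at most $(1-\kappa)^{0.6k}$. By Hoeffding's inequality its absolute value is at most $\xi=(1-\kappa)^{k/8}$, except with probability $e^{-n}$. Over all paired starts and all $\omega$ there are only $n\cdot O(s)^{1.01k}$ such averages, so we may assume that all of them obey this bound.

Call a parent *private* if it belongs to just one member of $T$. By (W1) and (W2), there are at least $0.89k|T|$ private parents. So at least half of the members of $T$ have $0.7k$ private parents each, of which at least $0.6k$ are free. Condition on all coordinates except these free private parents. The factors become independent, and the term of $T$ is at most $\xi^{|T|/2}\kappa^{-|T|}\le n^{-6|T|}$ in absolute value. These bounds sum to less than $n^{-4}$.

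*Large sets.* Let $Y(x,\omega)=\sum_{|T|>L}\prod_{j\in T}z_j(x)$. We bound the expectation, over the tables, of $\mathbb E_{\omega\sim Q}|\mathbb E_{x\sim\nu^\omega}Y|$.

Call $(x,\omega)$ *typical* if $\nu(x)\le e^{-n^{0.9}}Q(\omega)$. Under the annealed joint law, $\ln(Q(\omega)/\nu(x))$ is a sum of $n$ independent bounded terms. All but $O(kn^{0.1})$ of them have mean $\mathrm{Ent}(\pi_r)-\mathrm{Ent}(\pi_{r+1})$. By (1) and Hoeffding's inequality, atypical pairs have probability $e^{-\Omega(n^{0.96})}$. Also $|Y|\le\prod_j(1+z_j)+(L+1)(n/\kappa)^L$, and the product has expectation 1 over the tables. So atypical pairs contribute at most $e^{-n^{0.9}}$.

For typical pairs, fix $\omega$ and draw $x,\tilde x$ independently from $\nu^\omega$. Let $D$ be the set on which they differ, and let $I$ be the set of non-frozen fluents outside $\mathrm{ch}(D)$. The second moment, over the tables, of $\mathbb E_x[\mathbf 1_{\rm typical}Y]$ is at most

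$$\mathbb E_{x,\tilde x}\Big[\mathbf 1[(x,\omega)\text{ typical}]\sum_{T\subseteq I,\ |T|>L}\ \prod_{j\in T}\Big(\frac1{K_j(x_j,\omega_j)}-1\Big)\Big].$$

Consider first the pairs with $|I|\le\gamma n$. For $|T|>L$, at least half of $\mathrm{par}(T)$ is free, so $\Pr[T\subseteq I]\le(1-\kappa)^{|\mathrm{par}(T)|/2}$. By (2), these pairs contribute at most $2n^{-L}+e^{-\kappa n/16}$.

If $|I|>\gamma n$, then $|D|<\gamma n$ by (W3). The inner sum is at most

$$\prod_{j\in I}K_j(x_j,\omega_j)^{-1}\le(1-\kappa)^{|\mathrm{ch}(D)|}/K(x,\omega).$$

Furthermore $\nu^\omega(\tilde x)\le\kappa^{-|D|}\nu^\omega(x)$, and typicality gives $\nu^\omega(x)/K(x,\omega)\le e^{-n^{0.9}}$. Summing over $D$ with (2), these pairs contribute at most $2e^{-n^{0.9}}$.

By Cauchy–Schwarz, the expected mass of the large sets is $O(e^{-L})$. There are $e^{O(n^{0.1}\log n)}$ paired starts, so Markov's inequality and a union bound complete the proof. □

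Let $G$ have the wiring of $F$ and fresh tables. Let $F^{(j)}$ take its first $j$ tables from $F$ and the others from $G$. Call the domain ***regular*** if:

- its wiring satisfies Lemma 1, and the conclusion of Lemma 2 holds for $(F,F)$;
- for every $j$, that conclusion holds for all four pairs formed from $F^{(j-1)}$ and $F^{(j)}$, except with probability $e^{-n^{0.09}}$ over $G$.

By Markov's inequality, almost every domain is regular. We fix a regular domain for the rest of this section.

### A Surviving Difference Reaches Every Table

All functions below map states to vectors in $\ell^2$ of norm at most 4. We write $\mathrm{negl}$ for a term that is $O(e^{-n^{0.08}})$.

A ***background*** is a product law $\nu_2$ in which all but at most $k^3$ coordinates have bias $\pi_2$. The exceptional biases have the form $W^m(b,1)$ with $m\in\{0,1,2\}$, and at most $k/20$ coordinates are constant. For $2\le r\le s$, let $\nu_r=\nu_2W^{r-2}$ and $\|h\|_{(r)}^2=\mathbb E_{\nu_r}\|h\|^2$. Repeated use of Lemma 2 gives

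$$\|h\circ F^m\|_{(r)}^2=(1\pm O(sn^{-4}))\,\|h\|_{(r+m)}^2\pm\mathrm{negl}\qquad(r+m\le s). \tag{3}$$

Draw $x\sim\nu_r$, and form $x'$ by resampling each coordinate of a set $B$ independently with probability $\eta$. In the Fourier basis of $\nu_r$ (see [O'Donnell, 2014]),

$$\mathrm{Stab}_r(h;B,\eta):=\mathbb E\langle h(x),h(x')\rangle=\sum_S\|\hat h(S)\|^2(1-\eta)^{|S\cap B|}.$$

Its square root is a seminorm, bounded by $\|h\|_{(r)}$. It can only increase when $B$ or $\eta$ shrinks.

We use one further fact. Suppose that the pairs $(x_j,y_j)$ are independent, that $y\sim\nu_r$, and that $y_j$ is drawn from $W(x_j,\cdot)$ for each $j\in B$. For such $j$, the ratio $\rho_j=\mathrm{Var}(\mathbb E[y_j\mid x_j])/\mathrm{Var}(y_j)$ is at most $1-\kappa$. Expanding $h$ gives

$$\mathbb E\big\|\mathbb E[h(y)\mid x,y_{[n]\setminus B}]\big\|^2=\sum_S\|\hat h(S)\|^2\prod_{j\in S\cap B}\rho_j\le\mathrm{Stab}_r(h;B,\kappa). \tag{4}$$

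**Lemma 3 (One Step of Spreading)** *Let $2\le r<s$, and let $B$ be a set of non-constant coordinates. Suppose that $\eta\le\kappa$ and $\eta|B|\le n^{0.09}$. Let $D$ contain each member of $B$ independently with probability $\kappa\eta$. Then*

$$\mathrm{Stab}_r(h\circ F;B,\eta)\le\mathbb E_D\,\mathrm{Stab}_{r+1}(h;\mathrm{ch}(D),\kappa)+O(n^{-4})\|h\|_{(r+1)}^2+\mathrm{negl}.$$

**Proof:** Let $\Gamma$ be the resampled set. Except with probability $n^{-4}$, it has size at most $n^{0.1}/2$ and contains at most $k/20$ parents of each fluent. The exceptional $\Gamma$ contribute at most $n^{-4}\|h\circ F\|_{(r)}^2$. For any other $\Gamma$, conditioning on $x_\Gamma,x'_\Gamma$ gives a paired start with no frozen fluents. By Lemma 2 we may pass to the annealed successor $(y,y')$, within the stated error.

Let $D'$ be the set on which $x,x'$ differ. Given $(x,x')$, the states $y,y'$ agree outside $\mathrm{ch}(D')$ and are independent on it. Put $M(x,X,y)=\mathbb E[h(y)\mid x,y_{[n]\setminus X}]$. By Cauchy–Schwarz and the symmetry of $x,x'$, for every $\Gamma$,

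$$\mathbb E\langle h(y),h(y')\rangle\le\mathbb E\|M(x,\mathrm{ch}(D'),y)\|^2 .$$

Now average over all $\Gamma$. Given $x$, the set $D'$ contains each member of $B$ independently with probability at least $\kappa\eta$, so it stochastically dominates $D$. Also $\mathbb E[\|M(x,X,y)\|^2\mid x]$ decreases as $X$ grows, by Jensen's inequality. We may therefore replace $D'$ by $D$, which is independent of $x$, and apply (4). □

**Lemma 4 (Propagation)** *Let $B_0$ be a set of at least $k/2$ non-constant coordinates of a background. For every fluent $j$ and every $r$ with $s/2\le r\le s$,*

$$\mathrm{Stab}_2(h\circ F^{r-2};B_0,\kappa)\le e^4\,\mathrm{Stab}_r(h;P_j,\kappa/2)+O(sn^{-4})\|h\|_{(r)}^2+\mathrm{negl}.$$

**Proof:** We apply Lemma 3 a total of $r-2$ times, tracking the pair $(B,\eta)$ and shrinking either component when convenient. By (3), each application costs $O(n^{-4})\|h\|_{(r)}^2+\mathrm{negl}$. There are three phases.

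*Growth.* Keep $\eta=\kappa$, and trim $B$ to size at most $\lceil n^{0.05}\rceil$. Since $|B|\ge k/2$, we have $|D|\ge\kappa^2|B|/2$ except with probability $n^{-4}$. Then $|\mathrm{ch}(D)|\ge\sqrt k\,|B|$ by (W2). Continue with the outcome of this kind that maximizes the stability. After $O(\log n/\log k)$ steps, $|B|=\lceil n^{0.05}\rceil$.

*Dispersal.* By (W1), for any $S$, at least $|S\cap\mathrm{ch}(B)|/(1.01k)$ members of $S$ can be matched to distinct parents in $B$. Hence

$$\mathbb E_D(1-\kappa)^{|S\cap\mathrm{ch}(D)|}\le\big(1-\kappa^2\eta/(2k)\big)^{|S\cap\mathrm{ch}(B)|}.$$

So one step takes $(B,\eta)$ to $(\mathrm{ch}(B),\kappa^2\eta/(2k))$, and does not increase $\eta|B|$.

By (W2), $|B|\ge n/4$ after $\lceil0.95\ln n/\ln(k/4)\rceil$ such steps. By (W3), one more step makes the complement of $B$ smaller than $\gamma n$. Each further step shrinks the complement by a factor of at least $k/4$, because all parents of the new complement lie in the old one. After five more steps the complement has size at most $n/k^4$, and $\eta\ge n^{-0.95-o(1)}$.

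If $|S|\ge2n/k^4$, then $(1-\eta)^{|S\cap B|}\le n^{-4}$. For smaller $S$ we have $1\le e^4(1-k^4/n)^{|S|}$. At the price of a factor $e^4$, we may thus replace $(B,\eta)$ by $([n],k^4/n)$.

*Focusing.* Suppose that $\mathrm{par}(B')\subseteq B$ and $\eta\ge k^4/n$, and put $\eta'=\min\{\kappa^2k\eta/6,\kappa/2\}$. If $|S\cap B'|\le n/k^2$, then (W2) and Hall's theorem assign to the members of $S\cap B'$ disjoint sets of $\lfloor k/2\rfloor$ parents. The set $D$ meets each of these independently, with probability at least $\eta'/\kappa$. Therefore

$$\mathbb E_D(1-\kappa)^{|S\cap\mathrm{ch}(D)|}\le(1-\eta')^{|S\cap B'|}.$$

For larger $S\cap B'$, the same argument on a subset bounds the left side by $n^{-4}$. So one step takes $(B,\eta)$ to $(B',\eta')$. In particular, we can remain at $([n],k^4/n)$ for as many steps as we wish.

Raising $\eta$ from $k^4/n$ to $\kappa/2$ takes $\ell\le(1+o(1))\ln n/\ln k$ steps. Make these the last $\ell$ steps, using the sets $\mathrm{par}^{\ell+1}(\{j\}),\mathrm{par}^{\ell}(\{j\}),\dots,P_j$ in turn. Throughout, $\eta|B|\le(k^4/n)(1.01k)^{\ell+1}=n^{o(1)}$, as Lemma 3 requires. Apart from waiting, the three phases take $o(s)$ steps, so they fit into the $r-2$ available. □

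**Lemma 5 (Decorrelation)** *There is $\delta>0$, depending only on $\alpha,\beta$, with the following property. Let $\mathbb E_{\mu_s}H=0$ and $V_0=\mathbb E_{\mu_s}\|H\|^2\ge\frac12e^{-n^{0.05}}$, with $\|H(y)\|\le2$ for all $y$. For every background and every $B_0$ as in Lemma 4,*

$$\|H\circ F^{s-2}\|_{(2)}^2=(1\pm n^{-\delta})V_0,\qquad \mathrm{Stab}_2(H\circ F^{s-2};B_0,\kappa)\le n^{-\delta}V_0 .$$

**Proof:** The density of $\nu_s$ with respect to $\mu_s$ is $1\pm O(k^3\lambda^s)=1\pm n^{-0.009}$ everywhere. With (3) this gives the first claim. It also gives $\|\mathbb E_{\nu_s}H\|\le n^{-0.009}\sqrt{V_0}$.

Let $h_r(x)$ be the mean of $H$ after $s-r$ steps of $W$ from $x$, and let $r_0=\lceil s/2\rceil$. Then $\|h_r\|_{(r)}^2\le2V_0$. By (4) with $B=[n]$, each step of $W$ contracts the variance by a factor $1-\kappa$. Hence $\|h_{r_0}\|_{(r_0)}^2\le n^{-\Omega(1)}V_0$.

Put $d_{r,j}=h_{r+1}\circ F^{(j)}-h_{r+1}\circ F^{(j-1)}$. We have $F^{(n)}=F$ and $\mathbb E_G[h_{r+1}\circ F^{(0)}]=h_r$. Telescoping over tables and over time gives

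$$H\circ F^{s-2}=h_{r_0}\circ F^{r_0-2}+\sum_{r=r_0}^{s-1}\sum_{j=1}^n\mathbb E_G\big[d_{r,j}\circ F^{r-2}\big]. \tag{5}$$

Fix $r$, $j$, and a $G$ for which Lemma 2 holds for the four pairs formed from $F^{(j-1)},F^{(j)}$. The remaining $G$ contribute negligibly. Lemma 2 gives $\|d_{r,j}\|_{(r)}^2=O(V_0)$. We claim that

$$\mathrm{Stab}_r(d_{r,j};P_j,\kappa/2)=O(n^{-4})V_0 .$$

Given $x$, there is probability at most $n^{-4}$ that more than $k/20$ coordinates are resampled or that $x'=x$. These outcomes contribute $O(n^{-4})V_0$. For any other outcome, condition on both values of the resampled coordinates, and expand $\langle d_{r,j}(x),d_{r,j}(x')\rangle$ into four terms with signs $+,-,-,+$. The two runs consult different entries of table $j$, so the annealed successor is the same whether or not they share that table. The four annealed values cancel. Only the errors from Lemma 2 remain, which proves the claim.

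Now apply the seminorm $\sqrt{\mathrm{Stab}_2(\,\cdot\,;B_0,\kappa)}$ to (5). By (3), the first term is $n^{-\Omega(1)}\sqrt{V_0}$. By Lemma 4, each of the at most $sn$ other terms is $O(\sqrt s\,n^{-2})\sqrt{V_0}$. □

### Slow Sensors Reveal the Collisions of the First Step

Let $N(p)=\mathrm{par}(\mathrm{ch}(\{p\}))\setminus\{p\}$, a set of at most $1.03k^2$ fluents. Whether $F(x)=F(x^p)$ depends only on $x_{N(p)}$. Let $Z_p$ be the set of assignments to $N(p)$ for which this ***collision*** occurs.

**Theorem 1 (Slow Sensors See First-Step Collisions)** *For $\alpha,\beta$ as in Definition 1 there is $\delta\in(0,1/100)$ such that, for all large $C$, almost every domain has the following property. Take any late or exact sensor with contrast $V\ge e^{-n^{0.05}}$. For every fluent $p$, every set $J$ of at most $k^{2.2}$ fluents, and every assignment $\sigma$ to $J$,*

$$\mathbb E[u_p(x)\mid x_J=\sigma]=(1\pm n^{-\delta})\,V\cdot\Pr[F(x)\ne F(x^p)\mid x_J=\sigma],$$

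*where $x$ is uniform.*

**Proof:** Take a regular domain, and first a late sensor. Subtract $\mathbb E_{\mu_s}H$ from $H$, which changes neither $V$ nor $u_p$. Let $V_0=\mathbb E_{\mu_s}\|H\|^2$. Apply Lemma 2 at times $0,\dots,s-1$, with no fixed coordinates, to squared norms and to linear functionals. This gives $V=(1\pm1/n)V_0$.

The *closure* of a set $S$ with $|S|\le k^3$ is obtained as follows. While some fluent has more than $k/10$ of its parents in the set, but not all of them, add the rest. After $m$ additions the size is at most $|S|+0.91km$ by (W1), and at least $0.95km$ by (W2). So the closure has size $O(|S|)$. By (W2), fixing it freezes $O(|S|/k)$ fluents.

Condition on $x$ throughout the closure of $J\cup N(p)\cup\{p\}$. This decides whether $F(x)=F(x^p)$. If they are equal, then $u_p=0$. Suppose that they differ. It suffices to show that the conditional mean of $u_p$ is $(1\pm n^{-\Omega(1)})V_0$.

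The pair $(x,x^p)$ is now a paired start at time 0, with $O(k^{1.2})$ frozen fluents, which include all children of $p$. Apply Lemma 2 to the nonnegative function $\frac12\|H(F^{s-1}(y))-H(F^{s-1}(y'))\|^2$. The two states of the annealed successor differ on a fixed nonempty set $\Delta$ of frozen fluents, and agree elsewhere.

Condition on these states throughout the closure of the frozen set. This gives a paired start at time 1, with $O(k^{0.2})$ frozen fluents. Apply Lemma 2 again. It remains to evaluate $\frac12\mathbb E\|h(y)-h(y')\|^2$, where $h=H\circ F^{s-2}$ and $(y,y')$ is the new annealed successor.

The laws of $y$ and $y'$ are backgrounds, so Lemma 5 shows that both $\mathbb E\|h(y)\|^2$ and $\mathbb E\|h(y')\|^2$ equal $(1\pm n^{-\Omega(1)})V_0$. Let $B_0$ be the set of non-frozen children of $\Delta$, so that $|B_0|\ge k/2$. Given the pair at time 1 and the coordinates outside $B_0$, the states $y,y'$ are independent. Cauchy–Schwarz, (4), and Lemma 5 give $|\mathbb E\langle h(y),h(y')\rangle|\le n^{-\Omega(1)}V_0$. This settles late sensors.

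For the exact sensor with delay $t$, we have $u_p(x)=\mathbf 1[F^t(x)\ne F^t(x^p)]$, and $V$ is the probability that two independent uniform states have different images. Both quantities are non-increasing in $t$. At $t=s$ we have $V_0=1-\sum_y\mu_s(y)^2$, so $V\ge1-2/n$. For $t<s$, the response lies between its value at delay $s$ and $\mathbf 1[F(x)\ne F(x^p)]$. The claim follows after decreasing $\delta$. □

## 6 Learnability when Sensors are Arbitrarily Slow

Theorem 1 lets the agent test for collisions once it knows $N(p)$. Trying all sets of size $\Theta(k^2)$ would take superpolynomial time, so we first show how to search for $N(p)$.

### Collisions Depend Jointly on their Fluents

Call an assignment to the ***block*** $P_i\setminus\{p\}$ ***quiet*** if $f_i$ takes the same value for both values of $p$. Thus $Z_p$ consists of the assignments that are quiet on the block of every child of $p$. Let $\zeta=\frac12(\kappa^2/2)^{1.01k}=n^{-O(1)}$.

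**Lemma 6 (Tables)** *Almost every domain has the following properties.*

(T1) *Let $R\subseteq N(p)$ with $|R|\le k/10$. At least a $\zeta$ fraction of the assignments to $N(p)\setminus R$ have an odd number of completions in $Z_p$.*

(T2) *For every quiet assignment to a block of $p$, at least a $\zeta$ fraction of its extensions to $N(p)$ lie in $Z_p$.*

(T3) *For uniform $x$, the difference $\mathbb E[f_i\mid x_q=1]-\mathbb E[f_i\mid x_q=0]$ is within $\lambda/4$ of $\lambda$ if $q=i$, and within $\lambda/4$ of 0 otherwise.*

**Proof:** Fix a block, a subset $R'$ of it of size at most $k/10$, a further member $q$, and two parities $b_0,b_1$. Call an assignment to the rest of the block *suitable* if, for each value $v$ of $q$, its number of quiet completions on $R'$ has parity $b_v$.

Each of these two conditions is toggled by changing one table entry, and they involve disjoint entries. So an assignment is suitable with probability at least $\kappa^2$, independently of the other assignments, of which there are at least $2^{k/2}$. By Hoeffding's inequality and a union bound over the polynomially many choices, at least a $\kappa^2/2$ fraction are always suitable.

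By (W4), the blocks of $p$ are disjoint, except that one fluent $q^*$ may lie in two of them. For (T1), take $R'$ to be the part of $R\setminus\{q^*\}$ in the block. In blocks containing $q^*$, require an odd count when $x_{q^*}=0$ and an even count when $x_{q^*}=1$. In the other blocks, require an odd count, by taking any available $q$ and $b_0=b_1=1$. If $q^*\notin R$, also require $x_{q^*}=0$. These requirements concern disjoint fluents, so a $\zeta$ fraction of the assignments meet them all. For each value of $q^*$ the counts multiply, so the total count is odd.

For (T2), take $R'=\emptyset$ and require every other block to be quiet, for both values of $q^*$. Property (T3) is Hoeffding's inequality. □

From now on we assume the conclusions of Theorem 1 and Lemma 6, and that $V\ge\varepsilon\ge n^{-A}$ for a constant $A$. Expand $u=u_p$ in the Fourier basis of the uniform law. With $\rho=1-1/k$, define

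$$w(R)=\sum_{S\supseteq R}\rho^{|S\setminus R|}\,\hat u(S)^2\le1,\qquad w_0=\frac{\zeta\varepsilon^2e^{-2k}}{8n}.$$

The agent can estimate $w(R)$. It draws $\rho$-correlated uniform states $x,\tilde x$, and overwrites them on $R$ with independent uniform assignments $\tau,\tilde\tau$. Then $(-1)^{|\tau|+|\tilde\tau|}u(x)u(\tilde x)$ has mean $w(R)$, and its two factors $u$ can be estimated independently. We take enough samples for every estimate below to fail with probability at most $e^{-n}$.

```
FINDNEIGHBORHOOD (Fluent p)

1: Set R = ∅ and J = [n] \ {p}.
2: While |J| > k^2.2, for at most 2·log2(n) rounds:
3:     Estimate w(R), and w(R ∪ {q}) for q in J \ R, within w0/(10n).
4:     Set θ = |J|^(-1/20). Let J' consist of R and those q in J \ R
       whose estimate is at least θ times the estimate of w(R).
5:     With probability 1/2 set J = J'. Otherwise add to R a uniformly
       random member of J \ J', if there is one.
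6: Return J if |J| ≤ k^2.2, and fail otherwise.
```

Algorithm 1. A randomized search for a small superset of $N(p)$.

**Lemma 7 (Search)** *Algorithm 1 returns a superset of $N(p)$ with probability at least $w_0^{40}/(2n^2)$.*

**Proof:** Write $N=N(p)$. We first show that

$$w(R)\ge w_0\quad\text{for all }R\subseteq N\text{ with }|R|\le(\delta/2)\log_2n. \tag{6}$$

Let $U=\mathbb E[u\mid x_N]$. By Theorem 1, $U$ is 0 on $Z_p$ and $(1\pm n^{-\delta})V$ elsewhere. Take $R\neq\emptyset$, and an assignment to $N\setminus R$ with an odd number of completions in $Z_p$. The alternating sum of the indicator of $Z_p$ over the completions is odd, and hence nonzero. So the alternating sum of $U$ has absolute value at least $V(1-2^{|R|}n^{-\delta})\ge V/2$. By (T1) and Parseval's identity,

$$\sum_{R\subseteq S\subseteq N}\hat u(S)^2\ge\zeta\,4^{-|R|}V^2/4 .$$

Since $\rho^{|N|}\ge e^{-2k}$, we get $w(R)\ge2w_0$. Finally, $w(\emptyset)\ge\rho\,w(\{q\})\ge w_0$ for $q\in N$. This proves (6).

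Next let $M=k\ln(n/w_0)=O(k^2)$. Splitting the sum at $|S\setminus R|=M$ shows that, whenever $w(R)\ge w_0$,

$$\sum_{q\notin R}w(R\cup\{q\})=\sum_{S\supseteq R}|S\setminus R|\,\rho^{|S\setminus R|-1}\hat u(S)^2\le2Mw(R)+2n\rho^M\le4Mw(R). \tag{7}$$

Call a run *lucky* if its estimates are accurate and each round does the following. If $N\subseteq J'$, it sets $J=J'$. Otherwise it adds a member of $N\setminus J'$ to $R$. A lucky run maintains $R\subseteq N\subseteq J$.

As long as (6) applies, every $q\in J'\setminus R$ has $w(R\cup\{q\})\ge\theta w(R)/2$. By (7), and since $|J|>k^{2.2}$,

$$|J'|\le|R|+8M|J|^{1/20}\le|J|/2 .$$

So $J$ is replaced at most $\log_2n$ times. Each addition to $R$ multiplies $w(R)$ by at most $2\theta\le|J|^{-1/40}$. If additions occur when $J$ has sizes $m_1,\dots,m_\ell$, then (6) gives $m_1\cdots m_\ell\le w_0^{-40}$. Hence $\ell=O(\log n/\log k)=o(\log n)$, and by induction $R$ never leaves the range of (6).

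A lucky run therefore ends within $2\log_2n$ rounds. The coins fall correctly with probability at least $n^{-2}$, and the additions are all correct with conditional probability at least $w_0^{40}$. □

### Any Informative Late Sensor Identifies the Domain

**Theorem 2 (Active Identification through Any Late Sensor)** *Fix $\alpha,\beta$ as in Definition 1, and any sufficiently large $C$. There is a learner such that, for every constant $A$, almost every domain has the following property. For every $\varepsilon\ge n^{-A}$, and every late or exact sensor with contrast at least $\varepsilon$, the learner identifies the domain with probability at least $1-1/n$. It runs in time $(n/\varepsilon)^{O(1)}$, where the exponent depends only on $\alpha,\beta,C$.*

**Proof:** The learner estimates $V$, and then proceeds in four steps. Each step fails with exponentially small probability.

*Step 1: Candidates.* For each $p$, run Algorithm 1 independently $\lceil n^3w_0^{-40}\rceil$ times. By Lemma 7, some returned set contains $N(p)$.

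*Step 2: Neighborhoods.* For each returned set $J$, draw $\lceil n/\zeta\rceil$ uniform assignments $\sigma$ to $J$. For each $q\in J$, estimate $\mathbb E[u_p\mid x_J=\sigma]/V$ and $\mathbb E[u_p\mid x_J=\sigma^q]/V$ to within $1/10$. Accept $q$ if the two estimates ever differ by more than $1/2$.

If $q\notin N(p)$, the two collision probabilities are equal, so Theorem 1 shows that $q$ is never accepted. If $q\in N(p)\subseteq J$, then (T1) with $R=\{q\}$ shows that exactly one of $\sigma,\sigma^q$ gives a collision with probability at least $\zeta$. So $q$ is accepted. The learner now knows every $N(p)$, and by Theorem 1 it can test membership in $Z_p$.

*Step 3: Parent sets.* Join $p$ and $q$ when $q\in N(p)$, that is, when they are parents of a common fluent. Each $P_i$ is a clique of this graph. Property (W4) has three consequences.

- Two parent sets share at most two fluents.
- A fluent $q\notin P_i$ has at most two neighbors in $P_i$. Three neighbors would give three routes from $q$ to table $i$ in the incidence graph, forming a subgraph with more edges than nodes.
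- Every clique of size four has three members in a common $P_i$. Otherwise its four fluents and six connecting tables would span twelve edges.

So the maximal cliques of size at least four are exactly the $n$ sets $P_i$. Each is the intersection of the sets $N(p)\cup\{p\}$ over any three of its members. The learner finds them by enumerating triples.

*Step 4: Tables.* Take one of these sets $P$, a member $p$, and an assignment to $P\setminus\{p\}$. If the assignment is not quiet, none of its extensions lies in $Z_p$. If it is quiet, then by (T2) one of $\lceil n/\zeta\rceil$ random extensions does. The learner thus knows, for every edge of the cube $\{0,1\}^P$, whether the table changes along that edge. This determines the table up to complementation. Property (T3) determines both the fluent $i$ that owns the table and the correct complementation.

The learner returns one law for each table entry that changes the value of its fluent. This domain has transition map $F$. All steps take time polynomial in $n$, $2^k$, $1/\zeta$ and $1/w_0$. □

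Some waiting is necessary for such a result. A sensor that reads one fluent at time $t$ depends on at most $(1.01k)^t$ tables. So our waiting time $s$ is within a factor $O(\log\log n)$ of the least possible. Exact sensors need no waiting, and for them we can also dispense with the condition on contrast.

**Theorem 3 (Active Learning at Every Sensor Speed)** *Fix $\alpha,\beta$ as in Definition 1, and any sufficiently large $C$. There is a learner such that, for every constant $A$, almost every domain has the following property. For every $t\ge1$ and every $\varepsilon\ge n^{-A}$, given the exact sensor with delay $t$, the learner generates with error $\varepsilon$ at delay $t$, with probability at least $2/3$. Its running time is $(n/\varepsilon)^{O(1)}$, independently of $t$.*

*If $C$ is also large in terms of a constant $A'$, then for every $t\le n^{A'}$ the learner identifies the domain with probability at least $2/3$.*

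**Proof:** We may assume that $\varepsilon\le1/4$. Estimate $V$ to within $\varepsilon/10$. If the estimate is at least $\varepsilon/2$, then $V\ge0.4\varepsilon$, and Theorem 2 identifies the domain.

Otherwise $V\le\varepsilon$. Since $V=1-\sum_z\Pr[F^t(x)=z]^2$, some state $z$ has probability at least $1-\varepsilon$. Find it by majority vote, and return the domain that causes every literal of $z$ unconditionally.

For the last claim, fix a wiring with (W1), and let $T=\lfloor n^{A'}\rfloor$. Generate two independent uniform initial states and their first $T$ successors, revealing table entries as they are needed. A *repeat* occurs when two of these $2T+2$ states agree on some $P_i$. Until the first repeat, each successor is computed from unrevealed entries. So each new state has independent coordinates, with biases in $[\kappa,1-\kappa]$. A repeat therefore has probability at most

$$n(2T+2)^2(1-\kappa)^{0.99k}\le1/n .$$

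Without a repeat, the two final states differ. By Markov's inequality, almost every domain has contrast at least $1/2$ at delay $T$, and hence at all smaller delays. For these delays the learner takes the first branch. □

## 7 Conclusions

For the random domains studied here, and an agent that chooses its initial states, slow sensing is no obstacle to learning. The first step erases some differences, and every informative late measurement shows which ones. This also addresses, on average, three extensions proposed in [Michael, 2011]: partial observation, noisy readings, and varying sensor speed.

To our knowledge, no earlier result learns a comparable class of dynamics in polynomial time at unbounded delay, or through an arbitrary sensor. Akutsu *et al.* [1999] identify Boolean networks of bounded in-degree from consecutive states. Work on undersampled time series recovers causal graphs up to an equivalence class [Plis *et al.*, 2015; Solovyeva *et al.*, 2023]. Angluin *et al.* [2009] learn circuits by holding internal wires at chosen values, which (P2) forbids. The embedding theorem of Takens [1981] reconstructs smooth dynamics from a time series of a generic observable, without a computational guarantee.

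Average-case learnability is known for shallow targets, such as random decision trees of logarithmic depth [Jackson and Servedio, 2005] and random DNF formulas [Sellie, 2009]. For deep random sign networks, Das *et al.* [2019] show that the decorrelation of distinct inputs makes statistical-query learning hard. In our setting decorrelation helps the learner, because it makes collisions stand out.

Our domains are a variant, with inertia, of the random networks of Kauffman [1969]. Redrawing the tables at each step is the annealed approximation of Derrida and Pomeau [1986]. Mozeika and Saad [2011] examine its validity for activity and Hamming distance. We need it for all functions of the state at once.

Several of our techniques have earlier sources. Exploiting internal collisions is familiar in cryptanalysis [Schramm *et al.*, 2003]. Lemma 2 combines the second-moment idea of the leftover hash lemma [Impagliazzo *et al.*, 1989] with an expansion argument of the kind used for local small-bias generators [Mossel *et al.*, 2006]. Equation (5) is a Lindeberg replacement. Algorithm 1 combines the estimation of Fourier weights [Kushilevitz and Mansour, 1993] with the fingerprint idea of Kleitman and Winston [1982].

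Our results have limits. The polynomial exponents are large, and we do not treat errors below inverse-polynomial. The proof needs logarithmic in-degree, and it needs the entropy loss (1), which excludes $\alpha=\beta$ and domains without inertia. We do not know whether the contrast of an exact sensor can become negligible at superpolynomial delays; Theorem 3 covers both possibilities. The main remaining question is whether an agent that senses only passively can learn these domains.

## References

[Akutsu *et al.*, 1999] Tatsuya Akutsu, Satoru Miyano, and Satoru Kuhara. Identification of Genetic Networks from a Small Number of Gene Expression Patterns under the Boolean Network Model. In *Pacific Symposium on Biocomputing*, 1999.

[Angluin *et al.*, 2009] Dana Angluin, James Aspnes, Jiang Chen, and Yinghua Wu. Learning a Circuit by Injecting Values. *Journal of Computer and System Sciences*, 75(1):60–77, 2009.

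[Das *et al.*, 2019] Abhimanyu Das, Sreenivas Gollapudi, Ravi Kumar, and Rina Panigrahy. On the Learnability of Deep Random Networks. arXiv:1904.03866, 2019.

[Derrida and Pomeau, 1986] Bernard Derrida and Yves Pomeau. Random Networks of Automata: A Simple Annealed Approximation. *Europhysics Letters*, 1(2):45–49, 1986.

[Impagliazzo *et al.*, 1989] Russell Impagliazzo, Leonid Levin, and Michael Luby. Pseudo-Random Generation from One-Way Functions. In *Proceedings of STOC'89*, 1989.

[Jackson and Servedio, 2005] Jeffrey Jackson and Rocco Servedio. Learning Random Log-Depth Decision Trees under Uniform Distribution. *SIAM Journal on Computing*, 34(5):1107–1128, 2005.

[Kauffman, 1969] Stuart Kauffman. Metabolic Stability and Epigenesis in Randomly Constructed Genetic Nets. *Journal of Theoretical Biology*, 22(3):437–467, 1969.

[Kleitman and Winston, 1982] Daniel Kleitman and Kenneth Winston. On the Number of Graphs without 4-Cycles. *Discrete Mathematics*, 41(2):167–172, 1982.

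[Kushilevitz and Mansour, 1993] Eyal Kushilevitz and Yishay Mansour. Learning Decision Trees Using the Fourier Spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

[Michael, 2007] Loizos Michael. On the Learnability of Causal Domains: Inferring Temporal Reality from Appearances. In *Working Notes of Commonsense'07*, 2007.

[Michael, 2011] Loizos Michael. Causal Learnability. In *Proceedings of IJCAI'11*, 2011.

[Mossel *et al.*, 2006] Elchanan Mossel, Amir Shpilka, and Luca Trevisan. On ε-Biased Generators in NC⁰. *Random Structures and Algorithms*, 29(1):56–81, 2006.

[Mozeika and Saad, 2011] Alexander Mozeika and David Saad. Dynamics of Boolean Networks: An Exact Solution. arXiv:1101.3681, 2011.

[O'Donnell, 2014] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Plis *et al.*, 2015] Sergey Plis, David Danks, and Jianyu Yang. Mesochronal Structure Learning. In *Proceedings of UAI'15*, 2015.

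[Schramm *et al.*, 2003] Kai Schramm, Thomas Wollinger, and Christof Paar. A New Class of Collision Attacks and its Application to DES. In *Proceedings of FSE'03*, 2003.

[Sellie, 2009] Linda Sellie. Exact Learning of Random DNF over the Uniform Distribution. In *Proceedings of STOC'09*, 2009.

[Solovyeva *et al.*, 2023] Kseniya Solovyeva et al. Causal Learning through Deliberate Undersampling. In *Proceedings of CLeaR'23*, PMLR 213:518–530, 2023.

[Takens, 1981] Floris Takens. Detecting Strange Attractors in Turbulence. *Lecture Notes in Mathematics*, 898:366–381, 1981.
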